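\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Tilt}{\textup{\texttt{Tilt-EXP}}}
\newcommand{\Track}{\textup{\texttt{Track-GL}}}

\title{Tracking the Best Action in Generalized Linear Bandits:\\
A Threshold in the Number of Reward Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for non-stationary generalized linear bandits charge the learner for every change of the unknown parameter. In $K$-armed and linear bandits, it suffices to pay for the number $\Gamma^\star_T$ of changes of the best action. We show that whether this extends to generalized linear models with bounded scores depends on how many values the reward can take. For ratings in dimension $d$, there is a threshold at order $\log d/\log\log d$ levels. Above it, an algorithm that does not know $\Gamma^\star_T$ has dynamic regret $d^{1+o(1)}\sqrt{(\Gamma^\star_T+1)T}$, up to powers of $\log T$, on every action set, which is nearly optimal. Below it, every algorithm suffers linear regret for a super-polynomial number of rounds, even if the best action never changes and the link is arbitrarily close to linear. In the logistic model, linear regret lasts for $\exp(\Omega(d^{1/6}))$ rounds. The obstruction disappears on convex action sets, where we obtain the minimax rate $d\sqrt{(\Gamma^\star_T+1)T}$, up to logarithms, for every canonical model with bounded rewards.
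\end{abstract}

\section{Introduction}

A bandit learner has to collect rewards while it is still finding out which actions are worth playing. When the actions are feature vectors $a\in\R^d$, a parametric model lets it share observations between them, so that the regret depends on $d$ and not on their number. In the Generalized Linear Model (GLM) of \citet{filippi}, the law of the reward is determined by the score $a^\top\theta^\star$ and has mean $\mu(a^\top\theta^\star)$. This is the standard way to model clicks and ratings.

\citet{russac20} let the parameter $\theta^\star_t$ depend on time. They showed that sliding windows and discounting carry over from linear models to GLMs, with a dynamic regret of order $d^{2/3}\Gamma_T^{1/3}T^{2/3}$ when the parameter has $\Gamma_T$ breakpoints. Non-linearity costs them one factor $\kappa=k_\mu/c_\mu$, the ratio of the extreme slopes of $\mu$. They also noted a step that does not carry over: in a GLM they could not separate the bias from the noise by centering at an averaged parameter. Behind this lies the fact that an average of GLMs is not a GLM.

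This paper asks whether that difficulty belongs to the analysis or to the problem. Counting breakpoints avoids the question, since the model is a single GLM between two of them. But the count is pessimistic. A recommender that serves a different user at each round has $\Gamma_T=T-1$, even if all users prefer the same item. One would like to pay only for the number $\Gamma^\star_T\le\Gamma_T$ of changes of the best action. In linear bandits this is possible on any action set: exponential weights over switching sequences \citep{auer02,bubeck} have regret $\tilde O(d\sqrt{(\Gamma^\star_T+1)T})$. We show that in GLMs it can be impossible at any price polynomial in $d$ and $\kappa$, and we identify two features of the problem that make it possible again.

\textbf{Related Work.}\quad
The bounds of \citet{russac20} have been improved in their dependence on $c_\mu$, extended to drifting parameters and made cheaper to compute \citep{russac21,faury,wang23,leeoh}. For a fixed action set, \citet{weiluo} obtain $\tilde O(\kappa d\sqrt{(\Gamma_T+1)T})$ without knowing $\Gamma_T$. \citet{hu} treat drifting linear bandits with changing action sets. All these results measure the movement of the parameter, and they are vacuous when it moves by a constant at each round.

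For $K$-armed bandits, \citet{abbasi} and \citet{suk} adapt to the number of changes of the best arm, the latter counting only significant changes. \citet{zhang} adapts to the number of switches of a comparator under oblivious adversarial losses. We do not know of such results for GLMs.

That mixtures of models govern adversarial bandit problems was shown in general by \citet{foster}, and mixtures underlie the impossibility result of \citet{sukagarwal} for dueling bandits. The work closest to our lower bounds is that of \citet{chen}. For combinatorial bandits with a non-polynomial link, they build a mixture under which all actions but one look identical. With an increasing link, their hidden action is best only on average. Ours has to be best at every round, which rules out their construction. Finally, small departures from linearity are known to be amplified by a power of $d$ \citep{du,lattimore}, and \citet{liu} study errors proportional to the gaps in a stationary setting. In our lower bounds the model is exactly correct at every round.

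\textbf{Main Contributions.}\quad
The main result, Corollary~\ref{cor:threshold}, is a threshold for ratings with $n+1$ levels. The table gives the resulting picture, omitting logarithms and the dependence on the score bound.

\begin{center}
\begin{tabular}{llll}
\hline
Action set & Rewards & Worst-case regret & \\
\hline
convex & any & $d\sqrt{(\Gamma^\star_T+1)T}$ & Corollary~\ref{cor:convex}\\
arbitrary & $n\ge7\log d/\log\log d$ & $d^{1+o(1)}\sqrt{(\Gamma^\star_T+1)T}$ & Corollary~\ref{cor:fine}\\
arbitrary & $n=o(\log d/\log\log d)$ & $\ge\min\{T,\,d^{\omega(1)}\sqrt{(\Gamma^\star_T+1)T}\}$ & Theorem~\ref{thm:lower}\\
arbitrary & binary & $\Omega(T)$ for $T\le e^{cd^{1/6}}$, with $\Gamma^\star_T=0$ & Theorem~\ref{thm:logistic}\\
\hline
\end{tabular}
\end{center}

The location of the threshold has a simple explanation. One rating allows the score to be estimated with a bias $n^{-\Theta(n)}$, and the question is whether this is below an inverse power of $d$. When it is, a new variant of exponential weights absorbs the bias into the regret. When it is not, we use the local correctability of Reed--Muller codes to hide the best action exactly.

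The algorithm does not know $\Gamma^\star_T$ and also handles changing action sets. On convex sets it replaces $\Gamma_T$ by $\Gamma^\star_T$ in the rate of \citet{weiluo}. Our guarantees hold in expectation against an oblivious environment, and the algorithm is not computationally efficient.

\section{Problem Setting}
\label{sec:setting}

Let $\nu$ be a probability measure on $[0,1]$ that is not a point mass. The associated canonical exponential family and its mean function are
\[
P_x(dr)=\frac{e^{xr}}{Z(x)}\,\nu(dr),\qquad Z(x)=\int e^{xr}\nu(dr),\qquad \mu=\dot Z/Z .
\]
Up to rescaling, this is the reward model of \citet{russac20}. The \emph{rating model} $\nu_n$ is uniform on $\{0,1/n,\dots,1\}$, and $\nu_1$ is the logistic model.

At round $t$ the learner sees a compact set $\cA_t\subset\R^d$, plays $A_t\in\cA_t$ and observes $X_t\sim P_{A_t^\top\theta^\star_t}$. It knows $\nu$, the horizon $T\ge2$ and the number $s>0$ below.

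\begin{assumption}\label{ass:obl}
The sequence $(\cA_t,\theta^\star_t)_{t\le T}$ is fixed before the first round.
\end{assumption}

\begin{assumption}\label{ass:score}
$|a^\top\theta^\star_t|\le s$ for all $t$ and all $a\in\cA_t$.
\end{assumption}

Let $c_\mu$ and $k_\mu$ be the minimum and maximum of $\dot\mu$ on $[-s,s]$, and let $\kappa=k_\mu/c_\mu$.

\underline{Remark:} The conditions $\|a\|_2\le L$ and $\|\theta^\star_t\|_2\le S$ of \citet{russac20} give Assumption~\ref{ass:score} with $s=SL$, so our upper bounds hold under them. Like \citet{filippi}, we measure the slope only on a range containing the scores that can occur. This matters for the lower bounds, in which $s$ is any constant while $SL$ is polynomial in $d$.

Since rewards lie in $[0,1]$, we have $|\ddot\mu|\le\dot\mu\le1/4$ and $dP_x/dP_{x'}\le e^{|x-x'|}$. In particular $\kappa\le e^{2s}$. For complex $x=u+iv$ with $|v|\le2$, the real part of $e^{-iv/2}Z(x)$ is at least $Z(u)\cos1$, and $|\dot Z(x)-Z(x)/2|\le Z(u)/2$. Hence $\mu$ is holomorphic on this strip, where
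\begin{equation}\label{eq:strip}
|Z(x)|\ge Z(u)/2\qquad\text{and}\qquad|\mu(x)-1/2|\le1 .
\end{equation}

The gap and the linear gap of an action are
\[
\Delta_t(a)=\max_{b\in\cA_t}\mu(b^\top\theta^\star_t)-\mu(a^\top\theta^\star_t),\qquad
\ell_t(a)=\max_{b\in\cA_t}(b-a)^\top\theta^\star_t ,
\]
so that $c_\mu\ell_t\le\Delta_t\le k_\mu\ell_t$. We write $\ell_t(Q)$ for the mean of $\ell_t$ under a law $Q$. The \emph{dynamic regret} is $R_T=\sum_{t\le T}\Delta_t(A_t)$. When $\cA_t=\cA$ is fixed, $\Gamma^\star_T$ is the smallest number of switches in a sequence $a_1,\dots,a_T$ with $\Delta_t(a_t)=0$ for all $t$.

The upper bounds use a more flexible count, modeled on the significant shifts of \citet{suk}. A \emph{policy} $\pi$ selects an action $\pi_t\in\cA_t$ as a function of $t$ and $\cA_t$. Given a finite class $\Pi$ of policies, an interval $I$ is \emph{calm} if some $\pi\in\Pi$ satisfies
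\[
\sum_{t\in I'}\Delta_t(\pi_t)\le\sqrt{|I'|}/\kappa\qquad\text{for every interval }I'\subset I .
\]
Let $\Gamma_T(\Pi)+1$ be the smallest number of calm intervals that partition $\{1,\dots,T\}$.

For a fixed action set we use the following class. Equip the span of $\cA$ with the norm whose unit ball is $\mathrm{conv}(\cA\cup-\cA)$. Let $\Pi$ consist of the constant policies in a net of $\cA$ of radius $1/(2\kappa(1+s)T)$. Moving an action to the net increases its gap by at most $1/(2\kappa T)$, so
\begin{equation}\label{eq:net}
\Gamma_T(\Pi)\le\Gamma^\star_T,\qquad\log|\Pi|\le d\log\big(6\kappa(1+s)T\big).
\end{equation}

\section{Algorithms}

The method has three parts. A probe turns one reward into a nearly linear measurement. \Tilt{} uses these measurements to compete with a nearly optimal policy. \Track{} runs copies of \Tilt{} so as to adapt to the number of changes. Throughout,
\[
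D=d+1,\qquad J=\lceil\log_2(dT)\rceil+2,\qquad\beta=\frac1{64D},\qquad\epsilon_d=\frac1{128D^3}.
\]

\subsection{Probes}

\begin{definition}
A $(V,\epsilon)$-probe is given a finitely supported law on $\cA_t$ and a target $b$ drawn from it. It plays an action $A\in\cA_t$ with $\E A=\E b$ and returns a number $Y$ with $|Y|\le V$ and $\E[Y\mid b]=h(b^\top\theta^\star_t)$. The function $h$ satisfies $|\dot h-\lambda|\le\epsilon$ on $[-s,s]$ for some $\lambda\in[1,\kappa]$. Both $h$ and $\lambda$ may depend on the law and on $\theta^\star_t$.
\end{definition}

The slope $\lambda$ is unknown and changes from round to round. This is harmless while the best action is fixed, because all the linear gaps are non-negative.

We use two probes, both constructed in Appendix~\ref{app:probes}. The \emph{segment probe} plays a random point between $\E b$ and $b$, and estimates the derivative of the mean reward along this segment, in the spirit of \citet{polyak}. The \emph{reward probe} plays $b$ and returns a fixed function of the reward, chosen to satisfy Stein's integration-by-parts identity on polynomials of low degree.

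\subsection{Tilted Exponential Weights}

A bias of size $\epsilon_d$ at each round would give linear regret. We need the bias to shrink with the regret itself. To this end, the recommended actions are split into cells on which the score varies little on average. The partition does not depend on the unknown parameter.

\begin{lemma}\label{lem:cells}
The support of any finitely supported law $Q$ on $\cA_t$ has a partition into at most $J$ cells $\cB_j$, depending only on $Q$, such that the oscillations $\omega_j=\max_{a,b\in\cB_j}(a-b)^\top\theta^\star_t$ satisfy
\[
\sum_jQ(\cB_j)\,\omega_j\le8D\,\ell_t(Q)+2s/T .
\]
\end{lemma}

Write $\tilde a=(1,a)\in\R^D$. By the theorem of \citet{kiefer}, each cell carries a law $G_j$ such that
\begin{equation}\label{eq:kw}
\varphi(a)^2\le D\,\E_{G_j}[\varphi^2]\qquad\text{for all }a\in\cB_j\text{ and all affine }\varphi .
\end{equation}
Let $\bar a_j$ be the mean of $G_j$. Algorithm~\ref{alg:tilt} applies the estimator of \citet{bubeck} within each cell. It evaluates the estimate at $a+\beta(a-\bar a_j)$ instead of $a$. For an optimal action, this outward tilt always outweighs the bias.

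\begin{algorithm}[h]
\caption{\Tilt}
\label{alg:tilt}
\begin{algorithmic}
\STATE {\bfseries Input:} class $\Pi$, $H\ge\log(2|\Pi|)$, number of rounds $m\le T$, a $(V,\epsilon_d)$-probe.
\STATE {\bfseries Initialize:} $w\equiv1$, $\eta=V^{-1}\sqrt{H/(DJm)}$, $\gamma=2\eta VDJ$. If $\gamma>1/2$, play arbitrarily.
\FOR{each round $t$}
\STATE Let $Q$ be the law of $\pi_t$ when $\pi$ is drawn proportionally to $w$.
\STATE Compute the non-empty cells $\cB_1,\dots,\cB_{J'}$ of Lemma~\ref{lem:cells} and their designs $G_j$.
\STATE $\tilde Q\leftarrow(1-\gamma)\big[(1-\frac1D)Q+\frac1D\sum_jQ(\cB_j)G_j\big]+\frac{\gamma}{J'}\sum_jG_j$ \ and \ $\Sigma_j\leftarrow\sum_{a\in\cB_j}\tilde Q(a)\,\tilde a\tilde a^\top$.
\STATE {\bfseries Play} the probe with target $b\sim\tilde Q$ and {\bfseries receive} $Y$.
\STATE For $a\in\cB_j$, set $a^\dagger=(1,a+\beta(a-\bar a_j))$ and $\hat g(a)=\mathbf 1\{b\in\cB_j\}\,(a^{\dagger})^\top\Sigma_j^{+}\tilde b\;Y$.
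\STATE {\bfseries Update:} $w(\pi)\leftarrow w(\pi)\exp(\eta\,\hat g(\pi_t))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Unknown Number of Changes}

Algorithm~\ref{alg:track} runs a \emph{leader} tuned for a guess $K$, and increases $K$ when a short-lived \emph{challenger} beats it. Launching short runs at random comes from \citet{auer19} and \citet{weiluo}. Challenging a switching learner on dyadic intervals, in rounds kept apart from its updates, is also the design of \citet{zhang}. Our version uses only the expected regret of its components, so they need not be optimistic.

A dyadic interval of scale $j$ is a set $I=\{i2^j+1,\dots,(i+1)2^j\}\subset\{1,\dots,T\}$. Let $\Pi^K$ be the class of policies that follow members of $\Pi$ with at most $K-1$ switches. Set
\begin{gather*}
H=\log(T|\Pi|),\qquad W=k_\mu V+\kappa(1+s),\qquad C_0=900\,W\sqrt{DJH},\\
M=\lfloor\log_2T\rfloor+2,\qquad u_I=MC_0\sqrt{|I|}.
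\end{gather*}
Since $|\Pi^K|\le T^{K-1}|\Pi|^K$, we have $\log(2|\Pi^K|)\le KH$.

\begin{algorithm}[h]
\caption{\Track}
\label{alg:track}
\begin{algorithmic}
\STATE {\bfseries Input:} class $\Pi$, a $(V,\epsilon_d)$-probe.
\FOR{epochs $K=1,4,16,\dots$}
\STATE Discard all running copies. Start a leader $\Tilt(\Pi^K,KH,T)$.
\FOR{each round $t$ of the epoch}
\STATE For each dyadic $I$ starting at $t$, independently with probability $p_I=\frac1{2M}\sqrt{|I|/(KT)}$, launch a challenger $\Tilt(\Pi,H,|I|)$ with counter $Z_I=0$.
\STATE Every running copy proposes an action. Draw $c_t$ uniformly in $\{\mathrm L,0,\dots,M-2\}$.
\STATE {\bfseries if} $c_t=\mathrm L$, play the leader's proposal and give it the reward $X_t$;
\STATE {\bfseries else if} a challenger of scale $c_t$ is running, play its proposal and give it $X_t$;
\STATE {\bfseries else} play the leader's proposal and discard $X_t$.
\STATE Copies that receive no reward keep their weights.
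\STATE {\bfseries Update:} $Z_I\leftarrow Z_I+MX_t(\mathbf 1\{c_t=j\}-\mathbf 1\{c_t=\mathrm L\})$ for each running $I$, of scale $j$.
\STATE End the epoch if some $Z_I\ge5u_I$. Stop challenger $I$ if $Z_I\le-5u_I$ or $t=\max I$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Bias Bounds and Regret Analysis}

In what follows, $C$ denotes universal constants, and $C_s,c_s$ denote positive constants depending only on $s$.

\subsection{Analysis of the Probes}

We say that $\nu$ has \emph{resolution} $n$ if every closed subinterval of $[0,1]$ of length $1/n$ has mass at least $2^{-n}$. The rating model $\nu_n$ has every resolution $n'\le n$, because $\lfloor n/n'\rfloor/(n+1)\ge1/(2n')\ge2^{-n'}$. A measure with a density bounded away from zero on $[0,1]$ has every large enough resolution.

\begin{proposition}\label{prop:probes}
Let $k\ge1$.
\begin{enumerate}
\item If the action sets are convex, there is a $(V,\epsilon)$-probe with $V=2k^2(1+4s)/c_\mu$ and $\epsilon=4k^22^{-k}/c_\mu$.
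\item If $\nu$ has resolution $2k+1$, there is a $(V,\epsilon)$-probe for arbitrary action sets with $V=C^k$ and $\epsilon=C_s^k/k!$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:probes}. In the second case the bias decreases factorially while the range grows only exponentially. The accuracy $\epsilon_d$ therefore costs only a factor $d^{o(1)}$.

\subsection{Analysis of \Tilt}

\begin{proposition}\label{prop:base}
Run \Tilt{} on a fixed set $\mathcal T$ of at most $m$ rounds. For every $\pi\in\Pi$,
\[
\E\sum_{t\in\mathcal T}\Delta_t(A_t)\le72\kappa^2\sum_{t\in\mathcal T}\Delta_t(\pi_t)+800\,W\sqrt{DJHm}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
On the cell $\cB_j$ the bias of the estimate is at most $2D\epsilon_d\omega_j$. The tilt adds at least $\lambda\beta\omega_j/D$ to an optimal action, which is therefore never underestimated. It adds at most $\lambda\beta\omega_j$ to any action. By Lemma~\ref{lem:cells}, this is on average a small fraction of $\lambda\ell_t(Q)$. The optimal action thus keeps an expected advantage of about $\ell_t(Q)/4$, and exponential weights bound the sum of these advantages. Appendix~\ref{app:base} gives the full proof.
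\end{proof}

\subsection{Analysis of \Track}

\begin{theorem}[Regret of \Track]\label{thm:upper}
Under Assumptions~\ref{ass:obl} and~\ref{ass:score}, for any finite class $\Pi$ and any $(V,\epsilon_d)$-probe,
\[
\E R_T\le C\,W\log^3(2T)\sqrt{d\,\log(dT)\,\log(T|\Pi|)\,\big(\Gamma_T(\Pi)+1\big)\,T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:track}. We now apply it with the class in \eqref{eq:net}. The notation $\tilde O$ hides powers of $\log(dT(1+s)/c_\mu)$.

\begin{corollary}\label{cor:convex}
If the action set is fixed and convex, then for every $\nu$,
\[
\E R_T=\tilde O\big(\kappa(1+s)\,d\sqrt{(\Gamma^\star_T+1)T}\big).
\]
\end{corollary}

\begin{proof}
Use the segment probe with $k=\lceil C\log(d/c_\mu)\rceil$.
\end{proof}

\begin{corollary}\label{cor:fine}
Fix $s$. There are integers $n_d=(6+o(1))\log d/\log\log d$ such that, if $\nu$ has resolution $n_d$, then on every fixed action set
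\[
\E R_T\le C_s\,d^{\,1+O(1/\log\log d)}\log^4(2T)\sqrt{(\Gamma^\star_T+1)T}.
\]
\end{corollary}

\begin{proof}
The smallest $k\ge1$ with $C_s^k/k!\le\epsilon_d$ is $(3+o(1))\log d/\log\log d$. Take $n_d=2k+1$ and use the reward probe, for which $V=C^k=d^{O(1/\log\log d)}$.
\end{proof}

\underline{Remark:} Both corollaries extend to changing action sets (convex ones for the first) with $\|a\|_2\le L$ and $\|\theta^\star_t\|_2\le S$. Let $\Pi$ consist of the policies $\arg\max_{a\in\cA_t}a^\top v$, for $v$ in a net of the unit sphere of radius $1/(2\kappa(1+SL)T)$. Then $\log|\Pi|=O(d\log(\kappa(1+SL)T))$, and $\Gamma_T(\Pi)$ is at most the number of changes in the \emph{direction} of $\theta^\star_t$.

\section{Lower Bounds}

All action sets in this section are fixed, and the learner may know $\Gamma$, where $0\le\Gamma<T$. We first record that the two corollaries are nearly optimal. The standard proof is in Appendix~\ref{app:cube}.

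\begin{proposition}\label{prop:cube}
Let $\cA=[-1,1]^d$ and $\lfloor T/(\Gamma+1)\rfloor\ge d^2/s^2$. Every algorithm has $\E R_T\ge c_\mu d\sqrt{(\Gamma+1)T}/3$ on some sequence satisfying Assumption~\ref{ass:score} and $\Gamma^\star_T\le\Gamma$.
\end{proposition}

\subsection{Rewards with Finitely Many Levels}

Suppose that $\nu$ is supported on $n+1$ points, and view $P_x$ as a vector of $\R^{n+1}$. Let $\mathcal Z$ be the subspace of vectors whose coordinates sum to zero, and let $\sigma=\min(s,1)/2$. For $j\ge1$ and independent uniform signs $\varepsilon_l$, define
\[
\nabla^j_\delta P_u=\E\big[\varepsilon_1\cdots\varepsilon_j\,P_{u+\delta(\varepsilon_1+\dots+\varepsilon_j)}\big]\in\mathcal Z,\qquad
\mathcal D_j=\{\nabla^j_\delta P_u:\ |u|+j|\delta|\le\sigma\}.
\]
The next proposition, proved in Appendix~\ref{app:rigid}, says that no non-constant statistic of the reward has a mean too close to a polynomial in the score.

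\begin{proposition}\label{prop:rigid}
There is $\Lambda=\Lambda(\nu,s)\ge1$ such that
\[
\max_{\tau\in\mathcal D_j}|c^\top\tau|\ge\Lambda^{-j}\|c\|_\infty\qquad\text{for all }j\ge1\text{ and }c\in\mathcal Z .
\]
For the rating model, $\log\Lambda\le C_s\,n\log(n+1)$.
\end{proposition}

\begin{theorem}\label{thm:lower}
Let $\nu$ be supported on $n+1$ points, let $d\ge3$, and suppose that
\[
k=\Big\lfloor\frac{\log d}{4\log(16\,n\Lambda\log d)}\Big\rfloor\ge1 .
\]
There is a set of $N\ge d^{\,2^k/16}$ actions in $\R^d$ on which every algorithm has
\[
\E R_T\ge\frac{c_\mu s\,e^{-2s}}{24}\,\min\big\{T,\sqrt{N(\Gamma+1)T}\big\}
\]
for some sequence satisfying Assumption~\ref{ass:score} and $\Gamma^\star_T\le\Gamma$.
\end{theorem}

For a fixed model and large $d$, this gives $N\ge\exp(d^{\,c/\log\log d})$ with a universal $c>0$.

In the construction, actions are codewords, and a codeword gets the top score when it agrees with a hidden one at a random position. This alone would reveal its rate of agreement $y$ with the hidden word. We cancel that signal through the scores of the codewords that disagree at the position. The property that makes Reed--Muller codes locally correctable \citep{beaver} gives us, for those codewords, random signs whose mean is a large multiple of $y$.

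\begin{proof}
Let $q$ be the largest power of two with $q^{4k}\le d$. Since $k\le\log d$ and $d^{1/(4k)}\ge16n\Lambda\log d$, we have $q\ge8n\Lambda k$ and $q\ge d^{1/(8k)}$. Put
\[
\alpha=\frac{k\,(q^k-1)}{(q-1)\,q^k}\le\frac{2k}q\le\frac1{4n\Lambda}.
\]

\emph{Step 1: random scores with a prescribed reward law.}
By Proposition~\ref{prop:rigid} and separation in $\mathcal Z$, the compact set $\mathrm{conv}(\mathcal D_j\cup-\mathcal D_j)$ contains every $\tau\in\mathcal Z$ with $\|\tau\|_1\le\Lambda^{-j}$. Choose $n$ vectors $\tau_{j,r}=\nabla^j_{\delta_{j,r}}P_{u_{j,r}}$ in $\mathcal D_j$ that maximize the absolute determinant in $\mathcal Z$. By Cramer's rule, every point of that convex hull is a combination of them with coefficients in $[-1,1]$.

Draw $j\ge1$ with probability $2^{-j}$ and $r$ uniformly in $\{1,\dots,n\}$. Let $\bar P$ be the law of the reward when the score is $u_{j,r}+\delta_{j,r}\sum_{l\le j}\varepsilon_l$ with uniform signs. Since $2(2\alpha)^j\le\Lambda^{-j}/n$, there are $b_{j,r}\in[-1,1]$ with
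\[
\frac1n\sum_{r=1}^nb_{j,r}\,\tau_{j,r}=-(2\alpha)^j\,(P_s-\bar P).
\]
Now draw $\varepsilon\in\{\pm1\}^j$ with probability $2^{-j}(1+b_{j,r}\,\varepsilon_1\cdots\varepsilon_j)$ instead. Let $\xi_1,\dots,\xi_j$ be independent signs of mean $w$, independent of $(r,\varepsilon)$, and consider the score
\begin{equation}\label{eq:score}
x=u_{j,r}+\delta_{j,r}\sum_{l=1}^j\varepsilon_l\xi_l\in[-\sigma,\sigma].
\end{equation}
The vector $(\varepsilon_l\xi_l)_l$ takes the value $e$ with probability $2^{-j}(1+b_{j,r}w^je_1\cdots e_j)$. Therefore
\begin{equation}\label{eq:law}
\E P_x=\bar P+\sum_{j\ge1}2^{-j}w^j\,\frac1n\sum_rb_{j,r}\tau_{j,r}=\bar P-\frac{\alpha w}{1-\alpha w}\,(P_s-\bar P).
\end{equation}

\emph{Step 2: the actions.}
There is one action $a_f$ for each polynomial $f:\F_q^k\to\F_q$ of total degree at most $k$. As $k<q$ and $\binom{2k}k\ge k2^{k-1}$, their number is $N=q^{\binom{2k}k}\ge d^{\,2^k/16}$. A line is a pair $(o,v)\in\F_q^k\times(\F_q^k\setminus\{0\})$. The restriction $z\mapsto f(o+zv)$ of $f$ to a line is one of the $q^{k+1}$ univariate polynomials of degree at most $k$. Let $a_f$ list, for every line, the one-hot encoding of this restriction. Its dimension is at most $q^{3k+1}\le d$, and we pad with zeros. Any sum of functions of $f$, each depending only on the restriction to one line, has the form $a_f^\top\theta$.

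\emph{Step 3: hiding an action.}
Fix a polynomial $g$. Draw $(j,r,\varepsilon)$ as in Step~1. Independently, draw a uniform point $o$, uniform non-zero directions $v_1,\dots,v_j$ and uniform numbers $U_1,\dots,U_j\in[0,1]$. Define the score of $f$ as follows.
\begin{itemize}
\item If $f(o)=g(o)$, the score is $s$.
\item Otherwise, $f$ and $g$ have different restrictions to each line $(o,v_l)$, so they agree at $n_l\le k$ points of it. Put $\xi_l=1$ if $U_l\le(1+n_l/k)/2$ and $\xi_l=-1$ if not. The score is \eqref{eq:score}.
\end{itemize}
The score is a sum over $l$ of terms equal to $s/j$ in the first case and to $u_{j,r}/j+\delta_{j,r}\varepsilon_l\xi_l$ in the second. Every line passes through $o$, so the $l$-th term depends only on the restriction of $f$ to $(o,v_l)$. We have thus defined a random parameter $\theta$, whose law we call $\Theta_g$. For every realization, all scores lie in $[-s,s]$ and $a_g$ is optimal.

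Let $f\ne g$, and let $y<1$ be the fraction of points where $f$ and $g$ agree. Condition on a point $o$ of disagreement. Each of the $q-1$ other points of the line $(o,v_l)$ is uniform on $\F_q^k\setminus\{o\}$. Hence the $\xi_l$ are independent, with mean
\[
w=\frac{q-1}k\cdot\frac{yq^k}{q^k-1}=\frac y\alpha .
\]
By \eqref{eq:law}, the reward of $a_f$ under $\theta\sim\Theta_g$ has law
\[
yP_s+(1-y)\Big(\bar P-\frac y{1-y}(P_s-\bar P)\Big)=\bar P,
\]
which depends on neither $f$ nor $g$. The reward of $a_g$ has law $P_s$, whose mean is larger by at least $\mu(s)-\mu(\sigma)\ge c_\mu s/2$.

\emph{Step 4: the regret.}
Consider $\Gamma+1$ blocks of $m=\lfloor T/(\Gamma+1)\rfloor$ rounds, with $\theta^\star_t=0$ afterwards. Each block has its own independent uniform $g$. Let $\rho=\min\{1,e^{-2s}\sqrt{N/(8m)}\}$. Within a block, the parameters are drawn independently. With probability $\rho$ we draw from $\Theta_g$. Otherwise all actions get the same score, drawn as in the definition of $\bar P$. Every realization has $\Gamma^\star_T\le\Gamma$.

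In a block, the learner faces an $N$-armed bandit where arm $g$ has law $P'=\bar P+\rho(P_s-\bar P)$ and all the others have law $\bar P$. The likelihood ratios between $P_s$, $\bar P$ and $P'$ are at most $e^{2s}$, so $\mathrm{KL}(\bar P,P')\le\chi^2(\bar P,P')\le e^{4s}\rho^2$. Compare with the bandit where all arms have law $\bar P$. By the chain rule and the inequalities of Pinsker and Jensen, the expected number of plays of $a_g$ is at most
\[
\frac mN+m\sqrt{\frac{e^{4s}\rho^2m}{2N}}\le\frac m2 .
\]
Given $g$, the parameter $\theta^\star_t$ is independent of $A_t$, so every other play costs at least $\rho c_\mu s/2$ in expectation. The blocks cover at least $T/2$ rounds. The regret averaged over the sequence is therefore at least $\rho c_\mu sT/8$, and some realization attains this value. This implies the stated bound.
\end{proof}

We can now state the threshold. Let $\mathcal R(d,n,\Gamma,T)$ be the largest, over action sets in $\R^d$, of the minimax expected regret in the rating model $\nu_n$, for sequences satisfying Assumption~\ref{ass:score} and $\Gamma^\star_T\le\Gamma$.

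\begin{corollary}[Threshold in the number of levels]\label{cor:threshold}
Fix $s>0$, and let $d\to\infty$ with $n=n(d)$. The following hold uniformly in $\Gamma$ and $T$.
\begin{enumerate}
\item If $n\ge7\log d/\log\log d$, then $\mathcal R\le d^{1+o(1)}\log^4(2T)\sqrt{(\Gamma+1)T}$, and this is achieved without knowing $\Gamma$.
\item If $n=o(\log d/\log\log d)$, then $\mathcal R\ge c_s\min\{T,\,d^{\omega(1)}\sqrt{(\Gamma+1)T}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Corollary~\ref{cor:fine}. In the second case $\log\Lambda=o(\log d)$ by Proposition~\ref{prop:rigid}, so $k\to\infty$ in Theorem~\ref{thm:lower}. Finally, $c_\mu\ge e^{-s}\dot\mu(0)\ge e^{-s}/12$ for every $n$.
\end{proof}

We do not determine the regret for $n\sim c\log d/\log\log d$ with $c$ a small constant.

\subsection{Binary Rewards}

The logistic function is symmetric. This removes the need for local correctability and allows much larger codes.

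\begin{theorem}\label{thm:logistic}
Consider the logistic model with any $s>0$, and let $d\ge C_s$. There is a finite action set in $\R^d$ such that, for $T\le\exp(c_sd^{1/6})$, every algorithm has $\E R_T\ge c_\mu sT/8$ on some sequence satisfying Assumption~\ref{ass:score} and $\Gamma^\star_T=0$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\sqrt d\rfloor-1$, $k=\lfloor m^{1/3}\rfloor$ and $\alpha=\sigma/(16\Lambda k)$. The function $\psi=\mu-1/2$ is odd. By \eqref{eq:strip}, its Taylor coefficients $\psi_j(u)=\psi^{(j)}(u)/j!$ at real points are at most $1$ in modulus. Apply Proposition~\ref{prop:rigid} with $c=(-1,1)$, for which $c^\top P_x=2\psi(x)$. Since $|c^\top\nabla^j_\delta P_u|\le2(\sigma/j)^j\max_{[-\sigma,\sigma]}|\psi^{(j)}|$ on $\mathcal D_j$, there is $u_j\in[-\sigma,\sigma]$ with $|\psi_j(u_j)|\ge\Lambda^{-j}$.

A polynomial of degree at most $k$ that is bounded by $1$ on $[-\sigma,\sigma]$ is bounded by $(1+2/k)^k\le8$ on the disc of radius $\sigma/k$, by fact (B) in the appendix. By Cauchy's estimate and the Hahn--Banach theorem, for $1\le j\le k$ there is a signed measure $\zeta_j$ on $[-\sigma,\sigma]$, of total variation at most $(8k/\sigma)^j$, that extracts the $j$-th coefficient of such polynomials. The measure
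\[
\zeta=-\psi(s)\sum_{j=1}^k\frac{\alpha^j}{\psi_j(u_j)}\;\delta_{u_j}\otimes\zeta_j
\]
on pairs $(u,\lambda)$ has total variation at most $1/2$. For $|w|\le1$, the function $\lambda\mapsto\psi(u+\lambda w)$ is within $2^{-k}$ of its Taylor polynomial of degree $k$. Also, $\psi(s)\sum_{j>k}\alpha^j\le2^{-k-1}$. Hence
\begin{equation}\label{eq:approx}
\Big|\int\psi(u+\lambda w)\,d\zeta+\psi(s)\frac{\alpha w}{1-\alpha w}\Big|\le2^{-k}.
\end{equation}
Reflect the negative part of $\zeta$ through the origin, reversing its sign, and put the missing mass at $(0,0)$. As $\psi$ is odd, this gives a probability law for $(u,\lambda)$ that still satisfies \eqref{eq:approx}.

By Hoeffding's inequality and a union bound, there are $N=\lfloor e^{\alpha^2m/4}\rfloor$ vectors in $\{\pm1\}^m$ whose pairwise correlations $y=f^\top g/m$ satisfy $|y|\le\alpha$. For each of them let $a_f=(1,f)\otimes(1,f)$, padded with zeros. Given a hidden $g$, draw $(u,\lambda)$ and an independent uniform coordinate $o$. Give $f$ the score $s$ if $f_o=g_o$, and the score $u+\lambda y/\alpha$ otherwise. This is a quadratic polynomial in $f$, so it equals $a_f^\top\theta$ for some $\theta$. All scores lie in $[-s,s]$, and $a_g$ is optimal. By \eqref{eq:approx}, the mean reward of any $f\ne g$ is within $2^{-k}$ of
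\[
\frac12+\frac{1+y}2\,\psi(s)-\frac{1-y}2\,\psi(s)\,\frac y{1-y}=\frac{1+\psi(s)}2 .
\]

Draw $g$ uniformly, and then the parameters independently. Couple the run with one in which all actions have exactly this mean. The learner plays $a_g$ during the $T$ rounds with probability at most $T/N+T2^{-k}$. Both $\log N$ and $k$ are at least a constant, depending on $s$, times $d^{1/6}$, so this probability is at most $1/2$ in the stated range. Every other play costs at least $\psi(s)/2-2^{-k}\ge c_\mu s/4$ in expectation.
\end{proof}

\underline{Remark:} Ties play no role in Theorems~\ref{thm:lower} and~\ref{thm:logistic}. All actions have the same norm, so replacing $\theta$ by $(1-\iota)\theta+\iota s\,a_g/\|a_g\|_2^2$ makes $a_g$ the unique best action at every round, and the regret is continuous as $\iota\to0$. Both theorems hold for every $s>0$, hence with $\kappa$ arbitrarily close to $1$.

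\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

We use three classical facts. For the first two, see \citet{timan}. The third is due to Whitney, with the constant of \citet{sendov}.
\begin{itemize}
\item[(M)] A polynomial $p$ of degree at most $k$ satisfies $\max_I|\dot p|\le(2k^2/|I|)\max_I|p|$ on any compact interval $I$.
\item[(B)] Such a polynomial satisfies $|p|\le\rho^k\max_{[-\sigma,\sigma]}|p|$ on and inside the ellipse $\mathcal E_\rho=\{\sigma(z+1/z)/2:|z|=\rho\}$, for $\rho\ge1$. The semi-axes of $\mathcal E_\rho$ are $\sigma(\rho\pm1/\rho)/2$.
\item[(W)] If $\phi$ is continuous on a compact interval $I$ and $j\ge1$, some polynomial $p$ of degree less than $j$ satisfies
\[
\max_I|\phi-p|\le6\max_{x,\,x+jh\in I}\Big|\sum_{l=0}^j(-1)^{j-l}\binom jl\phi(x+lh)\Big| .
\]
\end{itemize}

\section{Proofs for the upper bounds}

\subsection{Proof of Proposition~\ref{prop:probes}}
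\label{app:probes}

\emph{Segment probe.} Let $\tau_0=1/(1+4s)$. By (M) and the Hahn--Banach theorem, there is a signed measure $\zeta$ on $[0,\tau_0]$ with total variation $\|\zeta\|\le2k^2/\tau_0$ such that $\int p\,d\zeta=\dot p(0)$ for all $p$ of degree at most $k$. Let $\bar b=\E b$. Draw $\tau\sim|\zeta|/\|\zeta\|$ independently of $b$, play $A=\bar b+\tau(b-\bar b)\in\cA_t$, and return
\[
Y=c_\mu^{-1}\,\|\zeta\|\,\frac{d\zeta}{d|\zeta|}(\tau)\,X_t .
\]
Then $\E A=\bar b$ and $|Y|\le V$. With $z=\bar b^\top\theta^\star_t$, we have $h(x)=c_\mu^{-1}\int\mu(z+\tau(x-z))\,d\zeta(\tau)$, and so
\[
\dot h(x)=c_\mu^{-1}\int\tau\,\dot\mu(z+\tau(x-z))\,d\zeta(\tau).
\]
By \eqref{eq:strip} and Cauchy's estimate, the Taylor coefficients of $\dot\mu$ at $z$ are at most $1$ in modulus. Since $|\tau(x-z)|\le1/2$, the integrand is within $\tau_02^{1-k}$ of its Taylor polynomial of degree $k$ in $\tau$. That polynomial has derivative $\dot\mu(z)$ at $0$. Hence $|\dot h-\lambda|\le4k^22^{-k}/c_\mu$ with $\lambda=\dot\mu(z)/c_\mu\in[1,\kappa]$.

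\emph{Reward probe.} Let $n=2k+1$ and $I_l=[2l/n,(2l+1)/n]$ for $0\le l\le k$. Let $p$ have degree at most $k$, and let $r_l$ minimize $|p|$ on $I_l$. Then $\sum_l|p(r_l)|\le2^n\|p\|_{L^1(\nu)}$ and $|r_l-r_{l'}|\ge|l-l'|/n$. On $[0,1]$, the Lagrange polynomials of these nodes are bounded by
\[
\frac{n^k}{l!\,(k-l)!}\le\frac{(2n)^k}{k!}\le(6e)^k .
\]
With (M), this gives $|\int\dot p\,d\nu|\le2k^22^n(6e)^k\|p\|_{L^1(\nu)}\le C^k\|p\|_{L^1(\nu)}$. By the Hahn--Banach theorem, there is a function $\phi$ with $|\phi|\le V=C^k$ and
\[
\int\phi\,p\,d\nu=\int\dot p\,d\nu\qquad\text{for all $p$ of degree at most }k .
\]
The probe plays $b$ and returns $\phi(X_t)$. Then $h(x)=\int\phi\,dP_x$, and
\[
h(x)-x=\frac1{Z(x)}\int\big(\phi(r)e^{xr}-\partial_re^{xr}\big)\,\nu(dr).
\]
The integral is unchanged if we subtract from $r\mapsto e^{xr}$ its Taylor polynomial of degree $k$. The remainder and its derivative are at most $|x|^{k+1}e^{|x|}/k!$ on $[0,1]$. For complex $x$ within distance $1$ of $[-s,s]$, \eqref{eq:strip} gives $|Z(x)|\ge e^{-s-1}/2$, so
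\[
|h(x)-x|\le2(V+1)\,e^{2s+2}(s+1)^{k+1}/k!\le C_s^k/k! .
\]
By Cauchy's estimate, the same bound holds for $|\dot h-1|$ on $[-s,s]$. \qed

\subsection{Proofs of Lemma~\ref{lem:cells} and Proposition~\ref{prop:base}}
\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $\bar a$ be the mean of $Q$ and let $U$ be the span of the vectors $a-\bar a$, for $a$ in its support. Then $\|\theta\|_Q=\E_Q|(a-\bar a)^\top\theta|$ is a norm on $U$. Take a basis $(e_i)$ of $U$ made of unit vectors for this norm, with maximal absolute determinant. By Cramer's rule, the coordinates of $\theta\in U$ are at most $\|\theta\|_Q$ in modulus. Set $\varrho(a)=\sum_i|(a-\bar a)^\top e_i|$. Then $\E_Q\varrho\le d$, and by projecting on $U$,
\[
|(a-\bar a)^\top\theta|\le\varrho(a)\,\|\theta\|_Q\qquad\text{for all }\theta\in\R^d .
\]
The cells are $\{\varrho\le1\}$, the sets $\{2^{i-1}<\varrho\le2^i\}$ for $1\le i\le J-2$, and $\{\varrho>2^{J-2}\}$. The last one has mass at most $1/T$ by Markov's inequality, and oscillation at most $2s$. If $a$ lies in any other cell $\cB_j$, then $\omega_j\le2(1+2\varrho(a))\|\theta^\star_t\|_Q$. Finally,
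\[
\|\theta^\star_t\|_Q=2\,\E_Q\big[(a-\bar a)^\top\theta^\star_t\big]_+\le2\ell_t(Q).
\]
Averaging over $a\sim Q$ gives the bound $4(1+2d)\ell_t(Q)+2s/T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
If $\gamma>1/2$, then $m\le4\sqrt{DJHm}$ and the bound is trivial. Otherwise fix a round, condition on the past, and write $\theta=\theta^\star_t$ and $\ell=\ell_t$.

\emph{Range and variance.} Let $q_j=\tilde Q(\cB_j)=(1-\gamma)Q(\cB_j)+\gamma/J'$ and $\|x\|_j^2=x^\top\Sigma_j^+x$, where $+$ denotes the pseudo-inverse. We have $\tilde Q\ge Q/4$, and $\tilde Q\ge\max(q_j/D,\gamma/J)\,G_j$ on $\cB_j$. By \eqref{eq:kw},
\[
\|\tilde a\|_j^2\le v_j:=\min(D^2/q_j,\;DJ/\gamma)\qquad\text{for }a\in\cB_j .
\]
The vector $a^\dagger=(1+\beta)\tilde a-\beta\,\E_{G_j}\tilde a$ lies in the range of $\Sigma_j$, and
\[
\|a^\dagger\|_j\le(1+\beta)\|\tilde a\|_j+\beta\sqrt{v_j}\le2\sqrt{v_j}.
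\]
Hence $|\hat g|\le2VDJ/\gamma=1/\eta$. Moreover, $\E\hat g(a)^2\le V^2\|a^\dagger\|_j^2$ and $\sum_{a\in\cB_j}\tilde Q(a)\|\tilde a\|_j^2\le D$. Using $Q(\cB_j)\le2q_j$, we obtain
\[
\sum_aQ(a)\,\E\hat g(a)^2\le V^2\big(8(1+\beta)^2DJ+4\beta^2D^2J\big)\le20V^2DJ .
\]

\emph{Bias.} Fix $a\in\cB_j$. For $b\in\cB_j$ we have $h(b^\top\theta)=h(a^\top\theta)+\lambda(b-a)^\top\theta+e(b)$ with $|e(b)|\le\epsilon_d\omega_j$. Least squares reproduces the affine part exactly. By the Cauchy--Schwarz inequality, the contribution of $e$ is at most $\sqrt{q_j}\,\|a^\dagger\|_j\,\epsilon_d\omega_j$. Therefore
\begin{equation}\label{eq:bias}
\big|\E\hat g(a)-h(a^\top\theta)-\lambda\beta(a-\bar a_j)^\top\theta\big|\le2D\epsilon_d\,\omega_j=\beta\omega_j/D .
\end{equation}

\emph{The tilt.} Apply \eqref{eq:kw} to $\varphi(a)=\max_{b\in\cB_j}(b-a)^\top\theta$, whose values on $\cB_j$ range from $0$ to $\omega_j$. This gives $\omega_j^2\le D\omega_j\varphi(\bar a_j)$. Since $\varphi\le\ell$,
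\[
\omega_j/D-\ell(a)\le\varphi(\bar a_j)-\varphi(a)=(a-\bar a_j)^\top\theta\le\omega_j .
\]
Let $h^\star$ be the value of $h$ at the best score. The slope of $h$ lies in $[\lambda/2,3\lambda/2]$ and $\lambda\ge1$, so \eqref{eq:bias} yields
\[
h^\star-2\lambda\ell(a)\le\E\hat g(a)\le h^\star-\frac\lambda2\,\ell(a)+2\lambda\beta\omega_j .
\]
Use the left inequality at $\pi_t$ and average the right one over $Q$. By Lemma~\ref{lem:cells} and $16\beta D=1/4$,
\begin{equation}\label{eq:adv}
\E\Big[\hat g(\pi_t)-\sum_aQ(a)\hat g(a)\Big]\ge\frac14\,\ell(Q)-2\kappa\,\ell(\pi_t)-\frac{\kappa s}T .
\end{equation}

\emph{Summation.} Since $|\eta\hat g|\le1$, the usual potential argument with $e^x\le1+x+x^2$ bounds the expected sum over $t$ of the left side of \eqref{eq:adv} by $H/\eta+20\eta V^2DJm=21V\sqrt{DJHm}$. Hence
\[
\E\sum_t\ell_t(Q_t)\le8\kappa\sum_t\ell_t(\pi_t)+4\kappa s+84V\sqrt{DJHm}.
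\]
The function $\ell$ is affine and $\E A=\E b$, so the expected gap of the played action is at most $k_\mu\ell(\tilde Q)$. By Lemma~\ref{lem:cells} again,
\[
\ell(\tilde Q)\le\ell(Q)+\frac1D\sum_jQ(\cB_j)\omega_j+2s\gamma\le9\,\ell(Q)+\frac sT+2s\gamma .
\]
We conclude using $\gamma m=2\sqrt{DJHm}$, $k_\mu\le1/4$ and $k_\mu\ell_t\le\kappa\Delta_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:track}

Write $\Gamma=\Gamma_T(\Pi)$. Gaps are non-negative, so Proposition~\ref{prop:base} has two consequences.
\begin{itemize}
\item[(a)] On any fixed subset of a calm interval $I$, a challenger has expected regret at most $C_0\sqrt{|I|}$.
\item[(b)] If $K\ge\Gamma+1$, the leader has expected regret at most $C_0\sqrt{KT}$ on any fixed set of rounds.
\end{itemize}
Fix an epoch with guess $K$ that starts at $t_0$, and condition on the past. Let $t_1$ be its last round. Put $B=2M^2C_0\sqrt{KT}$, so that $p_I=u_I/B$. Below, $I$ ranges over the dyadic intervals in $[t_0,T]$.

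\emph{A virtual run.} Consider the run in which every challenger is launched, none is stopped early, and the leader continues until $T$. Each copy learns only from the rounds assigned to it by $(c_t)$. We can therefore couple the two runs so that each real copy agrees with its virtual version for as long as it runs. The launch coins are independent of the virtual run. By Assumption~\ref{ass:obl}, given $(c_t)$ the virtual copies are independent runs of \Tilt{} on fixed sets of rounds.

Let $\Delta^{\mathrm L}_t$ and $\Delta^I_t$ be the gaps of the virtual proposals, and let $\Delta^{\mathrm L}(I)=\sum_{t\in I}\Delta^{\mathrm L}_t$. Let $\mathcal G$ be the event that, for every $I$ of scale $j$ and every $t'\in I$, the virtual run satisfies
\[
\Big|Z_I(t')-\sum_{t\in I,\,t\le t'}(\Delta^{\mathrm L}_t-\Delta^I_t)\Big|\le u_I,\qquad
\Big|\sum_{t\in I}\big(M\mathbf 1\{c_t=j\}-1\big)\Delta^I_t\Big|\le u_I .
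\]
These are martingales whose increments have conditional range at most $2M$. There are at most $2T$ dyadic intervals, so the maximal Azuma--Hoeffding inequality gives $\mathbb P(\mathcal G^c)\le8Te^{-C_0^2/2}\le1/(8T)$.

\emph{A sufficient guess is rarely rejected.} Suppose that $K\ge\Gamma+1$. Since $c_t$ is independent of the proposals at round $t$, (b) gives $\E\Delta^{\mathrm L}([t_0,T])\le MC_0\sqrt{KT}$. On $\mathcal G$, a challenger can end the epoch only if $\Delta^{\mathrm L}(I)\ge4u_I$. The probability that such an interval is launched is at most
\[
\E\sum_Ip_I\,\frac{\Delta^{\mathrm L}(I)}{4u_I}\le\frac{M\,\E\Delta^{\mathrm L}([t_0,T])}{4B}\le\frac18 .
\]
So another epoch follows with probability at most $1/4$.

\emph{Cost of the challengers.} Now let $K$ be arbitrary. Averaging over $c_t$, the expected regret of the epoch is
\[
\E\sum_{t=t_0}^{t_1}\Big[\Delta^{\mathrm L}_t+\frac1M\sum_{I\text{ running at }t}(\Delta^I_t-\Delta^{\mathrm L}_t)\Big].
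\]
The bracket lies in $[0,1]$, so $\mathcal G^c$ contributes at most $1$. The final counter of a launched challenger is at least $-5u_I-M$. On $\mathcal G$, this challenger therefore contributes at most $7u_I/M$. The expected total is at most
\[
\frac7M\sum_Ip_Iu_I\le\frac{7M^2C_0^2T}B\le4C_0\sqrt T .
\]

\emph{Cost of the leader.} Call $I$ \emph{heavy} if it is calm and $\Delta^{\mathrm L}(I)\ge9u_I$. Call it \emph{sound} if the virtual challenger has regret at most $2C_0\sqrt{|I|}$ on its own rounds. On $\mathcal G$, a sound interval has $\sum_{t\in I}\Delta^I_t\le3u_I$, so its counter never falls below $-4u_I$. If it is also heavy, its counter reaches $9u_I-3u_I-u_I=5u_I$. Thus, on $\mathcal G$, no interval in $[t_0,t_1-1]$ is at once heavy, sound and launched.

Condition on $(c_t)$ and on the virtual leader, which determines the heavy intervals. By (a) and Markov's inequality, each of them is sound and launched with probability at least $p_I/2$, independently of the others. At each scale, the expected number of heavy intervals before the first such success is at most $2/p_I$. Hence
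\begin{equation}\label{eq:heavy}
\E\Big[\mathbf 1_{\mathcal G}\sum_{\text{heavy }I\subset[t_0,t_1-1]}u_I\Big]\le2MB .
\end{equation}

Cut $[t_0,t_1-1]$ into at most $\Gamma+1$ calm intervals, and cut each of these into dyadic intervals with at most two of each scale. By the Cauchy--Schwarz inequality, the sum of $u_I$ over these initial pieces is at most $7MC_0\sqrt{(\Gamma+1)T}$. Now halve heavy pieces until none remains. This terminates because singletons are not heavy. Every final piece is calm and not heavy, so it has $\Delta^{\mathrm L}(I)<9u_I$. It is either an initial piece or a half of a heavy interval. Therefore
\[
\Delta^{\mathrm L}([t_0,t_1])\le1+63MC_0\sqrt{(\Gamma+1)T}+13\sum_{\text{heavy }I\subset[t_0,t_1-1]}u_I .
\]

\emph{Conclusion.} With \eqref{eq:heavy}, the expected regret of the epoch is at most
\[
C\big(MC_0\sqrt{(\Gamma+1)T}+M^3C_0\sqrt{KT}\big).
\]
Let $i_0=\lceil\log_4(\Gamma+1)\rceil\le M$. The epoch with $K=4^{i_0+i}$ is reached with probability at most $4^{-i}$, while the bound above grows like $2^i$. Summing over all epochs gives $\E R_T\le CM^3C_0\sqrt{(\Gamma+1)T}$, which is the claim. \qed

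\section{Proofs for the lower bounds}

\subsection{Proof of Proposition~\ref{prop:cube}}
\label{app:cube}

Use $\Gamma+1$ blocks of $m=\lfloor T/(\Gamma+1)\rfloor$ rounds, with $\theta^\star_t=0$ afterwards. In each block, draw one parameter $\theta$ uniformly in $\{\pm m^{-1/2}\}^d$, independently of the other blocks. The scores are at most $d/\sqrt m\le s$ in modulus. Since $\mathrm{KL}(P_x,P_{x'})\le(x-x')^2/8$, flipping one coordinate of $\theta$ changes the law of the block by at most $1/2$ in divergence, hence by at most $1/2$ in total variation. So $\E[\mathrm{sign}(\theta_i)A_{t,i}]\le1/2$ for every $i$, and
\[
\E\Delta_t(A_t)\ge\frac{c_\mu}{\sqrt m}\sum_{i=1}^d\E\big[1-\mathrm{sign}(\theta_i)A_{t,i}\big]\ge\frac{c_\mu d}{2\sqrt m}.
\]
Sum over the blocks and use $m\ge T/(2(\Gamma+1))$. \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}
\label{app:rigid}

Let $r_0,\dots,r_n$ be the support of $\nu$, and let $c\in\mathcal Z$ with $\|c\|_\infty=1$. Write
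\[
\phi(x)=c^\top P_x=\frac{A(x)}{Z(x)},\qquad A(x)=\sum_lc_l\,\nu(\{r_l\})\,e^{xr_l}.
\]
Both $|A(x)|$ and $|Z(x)|$ are at most $e^{|x|}$ on $\mathbb C$.

\emph{Step 1.} There are $R\ge1$ and $c_0\in(0,1]$, depending only on $\nu$, such that
\begin{equation}\label{eq:pole}
\max_{|x|\le R}|A(x)-p(x)Z(x)|\ge c_0\qquad\text{for every polynomial }p .
\end{equation}

For the rating model we can take $R=7n$ and $c_0=1/(n+1)$. Indeed, let $x_l=2\pi i\,ln/(n+1)$ for $0\le l\le n$. Then $Z(x_l)=0$ for $l\ge1$, and $A(x_0)=0$. Parseval's identity gives $\sum_l|A(x_l)|^2=\|c\|_2^2/(n+1)$. Hence $|A(x_l)|\ge1/(n+1)$ at some zero $x_l$ of $Z$.

For a general finite support, we first show that $\phi$ has a pole. It is bounded outside a vertical strip, because there $Z$ is dominated by one of its extreme terms. If $\phi$ were entire, it would have finite order, being a quotient of entire functions of finite order. By the Phragm\'en--Lindel\"of principle it would be bounded in the strip, and hence constant. All the $c_l$ would then be equal, which contradicts $c\in\mathcal Z\setminus\{0\}$.

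The vectors $c\in\mathcal Z$ for which $\phi$ has no pole in $\{|x|<R\}$ form subspaces that decrease to $\{0\}$ as $R$ grows. In finite dimension, they equal $\{0\}$ for some $R$. For this $R$, the infimum over $p$ of the left side of \eqref{eq:pole} is a seminorm of $c$. At a pole of $\phi$, some derivative of $A-pZ$ (possibly of order zero) is non-zero and independent of $p$. By Cauchy's estimate the seminorm is therefore a norm, and \eqref{eq:pole} follows.

\emph{Step 2.} Let $p$ be a best uniform approximation of $\phi$ on $[-\sigma,\sigma]$ of degree less than $j$, with error $E$. As $|\phi|\le1$ on $\R$, we have $E\le1$ and $|p|\le2$ on $[-\sigma,\sigma]$. Let $\mathcal M(\rho)=\max_{\mathcal E_\rho}|A-pZ|$. Put $\rho=4R/\sigma$ and $\chi=\log\rho$. The ellipse $\mathcal E_\rho$ encloses the disc of radius $R$, and $\mathcal E_{e\rho}$ lies in the disc of radius $11R$. By \eqref{eq:pole}, the maximum principle and (B),
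\[
\mathcal M(1)\le2E,\qquad\mathcal M(\rho)\ge c_0,\qquad\mathcal M(e\rho)\le3e^{11R}(e\rho)^j .
\]
Hadamard's three-circle theorem, applied to $z\mapsto(A-pZ)(\sigma(z+1/z)/2)$, gives $\mathcal M(\rho)^{\chi+1}\le\mathcal M(1)\,\mathcal M(e\rho)^\chi$. Hence
\[
2E\ge c_0^{\chi+1}\big(3e^{11R}(e\rho)^j\big)^{-\chi}.
\]

\emph{Step 3.} The number $2^jc^\top\nabla^j_\delta P_u$ is the $j$-th difference of $\phi$ with step $2\delta$ at $u-j\delta$. By (W),
\[
\max_{\tau\in\mathcal D_j}|c^\top\tau|\ge\frac E{6\cdot2^j}\ge\Lambda^{-j},\qquad\text{where}\quad\Lambda=24\,c_0^{-\chi-1}\big(3e^{11R+1}\rho\big)^\chi .
\]
For the rating model, $R=7n$, $c_0=1/(n+1)$ and $\chi\le C_s\log(n+1)$. Therefore $\log\Lambda\le C_s\,n\log(n+1)$. \qed

\end{document}
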